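# Extended Fiducial Inference with a Learned Inverse Mapping: Optimal Rates and Valid Intervals for Networks of Any Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extended fiducial inference (EFI) trains a neural network to map each observation and its imputed random error to a parameter value. Liang, Kim and Sun proved that this inverse mapping is consistent for sparse networks, and later work covered narrow networks. These results give no convergence rate and no limiting coverage. For normal and logistic regression, we prove a non-asymptotic error bound for every class of networks that contains the constant maps. Over a wide range of temperatures, it yields the minimax rate $\sqrt{p/n}$. For normal regression with known variance, we also prove that the learned fiducial distribution is asymptotically normal and that its intervals have the nominal coverage. At a fixed temperature, the dimension condition is $p=o(n)$ for linear models and $p^2=o(n)$ for nonlinear models, and the latter cannot be weakened. The penalty that ties the network outputs together has a critical size: for fixed dimension and temperature, the intervals are valid when its coefficient is $o(1/n)$ and collapse when it is much larger than $1/n$.

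## 1 Introduction

Fiducial inference seeks a distribution for an unknown parameter without using a prior. Its main practical obstacle is that the data-generating equations are hard to invert. In the EFI method of Liang, Kim and Sun (2025), hereafter LKS, a neural network learns the inversion while the random errors are imputed. Inference is then based on the network outputs.

The main justification for this method is Theorem 4.3 of LKS, which states that the trained network is consistent for the true parameter $\theta^*$. It assumes a sparse true network, a bound on its size, a particular mixture prior, uniqueness of a population maximizer and the conditions for a Laplace approximation. It gives no rate. Consistency also does not determine coverage, because a fiducial interval has length of order $n^{-1/2}$ and is sensitive to errors of that order.

This paper makes three contributions.

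- *An optimal rate for every architecture.* Theorem 3.1 replaces consistency by a finite-sample exponential bound. None of the assumptions just listed is used, and the size of the network does not enter. The dimension $p$ of the parameter may be any $o(n)$.

- *Validity of the learned intervals.* Theorem 3.2 shows that the trained network recovers the least squares inverse up to $o_P(n^{-1/2})$, and that its intervals have asymptotically exact coverage. LKS (Section 7) conjectured that $p/n\to0$ suffices for valid inference. We confirm this for normal linear regression with known variance and disprove it for nonlinear regression.

- *Sharp conditions on the tuning parameters.* Theorem 3.3 locates the size of the penalty at which validity is lost. An example shows that the logarithmic dependence on the temperature in Theorem 3.1 is necessary.

Section 2 describes the estimator and reviews earlier work. Section 3 presents the theory. Section 4 gives examples that show its sharpness, and Section 5 discusses its limits. The longer proofs are in the Appendix.

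## 2 The EFI Network and Its Fiducial Distribution

**Models.** The covariates $x_1,\dots,x_n$ are fixed, and $\theta^*$ lies in a compact set $\Theta\subset\mathbb R^p$. Write $f_i(\theta)=f(x_i,\theta)$ and $f=(f_1,\dots,f_n)^T$. The realized errors $z_1^*,\dots,z_n^*$ are independent with density $\pi_0$. We consider the two models treated in the proof of Theorem 4.3 of LKS, with their fitting errors $d_i$.

- **(N)** Normal regression: $y_i=f_i(\theta^*)+\sigma(\theta^*)z_i^*$, where $\pi_0$ is standard normal, and $d_i(z,\theta)=\{y_i-f_i(\theta)-\sigma(\theta)z\}^2$. The scale $\sigma(\theta)$ may be constant or unknown.
- **(L)** Logistic regression: $y_i=1\{z_i^*\le f_i(\theta^*)\}$, where $\pi_0$ is standard logistic, and $d_i(z,\theta)=[(2y_i-1)\{z-f_i(\theta)\}]_+$.

**The learned inverse mapping.** Given the data, a network defines maps $g_i=g(y_i,x_i,\cdot):\mathbb R\to\mathbb R^p$. We use only their measurability, so any family $g=(g_1,\dots,g_n)$ of measurable maps will be called a network. For $z\in\mathbb R^n$, put
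$$\hat\theta_i=g_i(z_i),\qquad \bar\theta=\frac1n\sum_i\hat\theta_i,\qquad V=\sum_i\|\hat\theta_i-\bar\theta\|^2 .$$
The default energy of LKS is
$$U_g(z)=\sum_i d_i(z_i,\bar\theta)+\eta V, \tag{1}$$
where $\eta\ge0$. We set $U_g=\infty$ when $\bar\theta\notin\Theta$. For an inverse temperature $\lambda\ge2$, the marginal likelihood of $g$ and the law of the imputed errors are
$$L(g)=\int e^{-\lambda U_g(z)}\pi_0^{\otimes n}(z)\,dz,\qquad Q_g(dz)=\frac{e^{-\lambda U_g(z)}\pi_0^{\otimes n}(z)\,dz}{L(g)} .$$
The EFI estimator $\hat g$ maximizes $L$, multiplied by a prior density on the weights if one is used. Its fiducial distribution is the law of $\bar\theta$ under $Q_{\hat g}$. Intervals are formed from equal-tailed quantiles of this law.

A constant network with value $\theta$ has marginal likelihood
$$q(\theta)=\prod_i\int k_i(z,\theta)\,dz,\qquad k_i(z,\theta)=\pi_0(z)e^{-\lambda d_i(z,\theta)} .$$
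We measure the quality of training by the deficit
$$A(g)=[\log q(\theta^*)-\log L(g)]_+ .$$
A standard architecture represents every constant through its output bias. Hence a maximizer of $L$ has $A(\hat g)=0$.

**Related Works.**

*Consistency of EFI.* The closest results are the two extensions of the LKS theorem. Kim and Liang (2025, Theorem 3.1) prove consistency when the layer widths sum to $o(n)$, which permits $p=O(n^\zeta)$ with $\zeta<1$. Shih, Jiang and Liang (2025, Theorem 3.2) remove the sparse prior by using a narrow stochastic neck layer. Their setting permits $p>n$, which we do not consider. Both theorems restrict the architecture, and neither gives a rate or a limit law for the learned fiducial distribution.

*Generalized fiducial inference.* Hannig et al. (2016) define a fiducial distribution through an exact least-distance inverse. Borgert and Hannig (2024) prove a Bernstein–von Mises theorem for it in fixed dimension. Li and Hannig (2020) approximate the inverse by a network trained on simulated data. In EFI, the network is fitted to the observed data and also determines the law of the imputed errors, so these results do not apply. For Bayesian posteriors, the range $p^2=o(n)$ was reached by Katsevich (2024).

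*Methods of proof.* Our decomposition into shells follows Ghosal, Ghosh and van der Vaart (2000). Bounding an integrated supremum of densities by covering numbers and local Gaussian widths is an established technique; see Mourtada (2023). Used alone, it costs $p\log\lambda$. The main new step is Lemma S3, which uses the penalty to reduce this product to a sum, $p+\log\lambda$.

## 3 Convergence Theory of the Learned Inverse Mapping

Let $\mathcal K(\theta)$ be the Kullback–Leibler divergence from the law of $y$ under $\theta^*$ to its law under $\theta$. Fix $K\ge1$ and $\eta_0>0$.

**Assumption 1.** We have $\|\theta\|\le K$ on $\Theta$, and $\|f(\theta)-f(\theta')\|\le K\sqrt n\|\theta-\theta'\|$. In (N), $\sigma$ is $K$-Lipschitz with values in $[1/K,K]$. In (L), $\kappa\ge1$ denotes a common Lipschitz constant of the $f_i$; it may depend on $n$.

**Assumption 2.** $\mathcal K(\theta)\ge n\|\theta-\theta^*\|^2/K^2$ for all $\theta\in\Theta$.

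For normal linear regression on a bounded set, both assumptions hold when the singular values of the design matrix are of order $\sqrt n$.

Positive constants $c,C$ depend only on $K$ and $\eta_0$ and may change between lines. The quantities $p,\lambda,\eta$ may depend on $n$. The symbols $O_P$ and $o_P$ refer to the joint law of the data and a draw $z\sim Q_{\hat g}$, where $\hat g$ is a measurable function of the data.

### 3.1 On the Convergence Rate

Define
$$\Gamma=\begin{cases}p+\log(1+\lambda/n)&\text{in (N) with constant }\sigma,\\ p+\log(1+\lambda/n)+n/\lambda^2&\text{in (N) otherwise},\\ p+n\kappa^2/\lambda&\text{in (L)}.\end{cases}$$

**Theorem 3.1.** *Suppose that Assumption 1 holds, $p\le cn$ and $1\le s\le n$. Each of the following statements holds with probability at least $1-3e^{-s}$, simultaneously for all networks $g$ with $L(g)>0$.*

*(a) If Assumption 2 holds and $\eta\ge\eta_0$, then*
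$$\log E_{Q_g}\exp\Big\{cn\|\bar\theta-\theta^*\|^2+\frac{\lambda\eta}{2}V\Big\}\le A(g)+C(\Gamma+s). \tag{2}$$

*(b) If Assumption 2 holds and $\eta\ge0$ is arbitrary, then (2) holds with $\Gamma+p\log\lambda$ in place of $\Gamma$.*

*(c) If $\eta\ge\eta_0$, then, without Assumption 2,*
$$\log E_{Q_g}\exp\Big\{c\,\mathcal K(\bar\theta)+\frac{\lambda\eta}{2}V\Big\}\le A(g)+C\big\{\Gamma+\sqrt{n(p+s)}\big\}.$$

LKS state consistency for the network output at a generic observation. The following corollary gives a rate for that quantity, at both the imputed and the realized errors.

**Corollary 3.1.** *Suppose that Assumptions 1–2 hold, $\eta\ge\eta_0$, $A(\hat g)=O_P(A_n)$ and $r_n^2:=(\Gamma+A_n)/n\to0$. Let $I$ be uniform on $\{1,\dots,n\}$ and independent of everything else.*

*(i) Both $\|\bar\theta-\theta^*\|$ and $\|\hat g_I(z_I)-\theta^*\|$ are $O_P(r_n)$.*

*(ii) In (L), $\|\hat g_I(z_I^*)-\theta^*\|=O_P(r_n)$. In (N), if the $\hat g_i$ are $\Lambda_n$-Lipschitz, then this error is $O_P\{(1+\Lambda_n)(r_n+\lambda^{-1/2})\}$.*

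For a maximizer of $L$, the rate is $r_n\asymp\sqrt{p/n}$ in the following ranges.

| Model | Range of $\lambda\ge 2$ |
|---|---|
| (N), known scale | $\lambda\le ne^{Cp}$ |
| (N), unknown scale | $\sqrt{n/p}\le\lambda\le ne^{Cp}$ |
| (L) | $\lambda\ge n\kappa^2/p$ |

This is the classical minimax rate over the unit ball in the normal linear model with $X^TX=nI$. Part (c) of the theorem gives $\mathcal K(\bar\theta)/n\to0$ in probability whenever $\Gamma=o(n)$, even if $\theta$ is not identifiable.

**Remark 1.** Suppose that $\hat g$ maximizes $\pi(w)L(g_w)$ for a prior density $\pi$ on the weights. Let $w_*$ have output bias $\theta^*$ and all other entries zero. Then $A(\hat g)\le\log\{\sup\pi/\pi(w_*)\}$. For independent standard normal weights, this is at most $K^2/2$. For the mixture $\omega N(0,\sigma_1^2)+(1-\omega)N(0,\sigma_0^2)$ with $\sigma_0<\sigma_1$, as used by LKS, it is at most
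$$p\log\frac{\sigma_1}{\omega\sigma_0}+\frac{K^2}{2\sigma_1^2}.$$
Global maximization is not essential, since (2) applies to every network with a small deficit.

### 3.2 On the Validity of the Fiducial Intervals

For the rest of Section 3, we consider (N) with a known scale, normalized to $\sigma\equiv1$.

**Assumption 3.** $\Theta$ contains the ball of radius $1/K$ about $\theta^*$. On this ball, $f$ is differentiable and $\|\nabla f(\theta)-\nabla f(\theta^*)\|_{\rm op}\le K\sqrt n\|\theta-\theta^*\|$.

Call a network *affine* if each $g_i$ is an affine function of $z$. We require
$$L(\hat g)\ge e^{-o_P(1)}\sup_{g\text{ affine}}L(g). \tag{3}$$

**Lemma 3.1.** *Condition (3) holds if $\hat g$ maximizes $\log L$, up to $o_P(1)$, over any class that contains the ReLU networks with one hidden layer of $2n$ units and unrestricted weights.*

*Proof.* The $y_i$ are almost surely distinct. Relabel them and choose thresholds with $t_1<y_1<t_2<\dots<t_n<y_n$. Use the units $\{M(y-t_j)\}_+$ and $\{M(y-t_j)+z\}_+$ for $j\le n$. Suppose that $|z|\le M\min_{i,j}|y_i-t_j|$. At $y=y_i$, the first unit equals $M(y_i-t_j)1\{j\le i\}$, and the difference of the two equals $z1\{j\le i\}$. Both arrays are triangular, so the output layer can reproduce any affine network on this range of $z$. Now let $M\to\infty$ and apply monotone convergence. $\square$

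Put $F=\nabla f(\theta^*)$, $F^+=(F^TF)^{-1}F^T$ and $H=FF^+$. The least squares inverse of the linearized equations is
$$G(z)=\theta^*+F^+\{y-f(\theta^*)-z\}.$$

**Theorem 3.2.** *Suppose that Assumptions 1–3 and condition (3) hold, and that $\eta np\,(1+\lambda\max_iH_{ii})\to0$. Suppose also that either*
$$f\text{ is linear and }p=o(n),\qquad\text{or}\qquad\lambda(p\log\lambda)^2=o(n).$$
*Then:*

*(a) $\|\bar\theta-G(z)\|=o_P\{(n\lambda)^{-1/2}\}$.*

*(b) The total variation distance between the law of $G(z)$ under $Q_{\hat g}$ and $N\big(\theta^*+F^+z^*,(F^TF)^{-1}\big)$ tends to zero in probability.*

*(c) For any nonzero vectors $a=a_n$ and fixed $\alpha\in(0,1)$, the level $1-\alpha$ fiducial interval for $a^T\theta$ has coverage tending to $1-\alpha$. Its length is $2\Phi^{-1}(1-\alpha/2)\{a^T(F^TF)^{-1}a\}^{1/2}\{1+o_P(1)\}$.*

There is no upper bound on the class of networks. It may consist of all measurable maps.

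### 3.3 On the Role of the Penalty

LKS (Remark 9) regard the choice of $\eta$ as unimportant when $\lambda\to\infty$, and they suggest moderate constant values. The next theorem shows that this choice is decisive for a fixed trained network when $\lambda=o(n)$.

**Theorem 3.3.** *Suppose that Assumptions 1–2 hold, $p$ is fixed, $\eta>0$ and $A(\hat g)=O_P(1)$. Suppose also that either $\lambda$ is bounded, or $\eta\ge\eta_0$ and $\lambda=o(n)$. Then, for every unit vector $a$, the level $1-\alpha$ fiducial interval $\mathcal I$ for $a^T\theta$ has length*
$$O_P\big(n^{-1}\eta^{-1/2}\big).$$
*If, moreover, $n\eta\to\infty$ and $\Theta$ contains the ball of radius $1/K$ about $\theta^*$, then*
$$\inf_{\|\theta-\theta^*\|\le n^{-1/2}}P_\theta(a^T\theta\in\mathcal I)\to0 .$$

For fixed $p$ and $\lambda$, Theorems 3.2 and 3.3 therefore place the threshold for validity at $\eta\asymp1/n$.

## 4 Illustrative Examples

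### 4.1 The condition $p^2=o(n)$ is sharp

This example adapts the one of Stein (1959). Let $\Theta$ be the unit ball, $\theta^*=0$, $\sigma\equiv1$ and $X^TX=nI$. Write $\theta_{-1}=(\theta_2,\dots,\theta_p)$ and set
$$f(\theta)=Xb(\theta),\qquad b(\theta)=(\theta_1-\|\theta_{-1}\|^2,\ \theta_{-1}).$$
Since $\|\theta\|\le\|b(\theta)\|+\|\theta_{-1}\|^2\le2\|b(\theta)\|$, Assumptions 1–3 hold with $K=3$.

**Proposition 4.1.** *Suppose that $\lambda$ is fixed, $\eta np\to0$, $p=o(n)$, $p/\sqrt n\to\gamma\in(0,\infty]$, and (3) holds. Then the coverage of the fiducial interval for $\theta_1$ tends to*
$$P\{|N(2\gamma,1)|\le\Phi^{-1}(1-\alpha/2)\}<1-\alpha .$$
*The limit is zero when $\gamma=\infty$.*

The proof is in §2 of the Appendix.

### 4.2 The term $\log\lambda$ is necessary

Consider $y_i=\theta^*+z_i^*$ with $\Theta=[-1,1]$, $\theta^*=0$ and standard normal errors.

**Proposition 4.2.** *Let $\lambda\ge n^2$, $\eta\ge0$ and $r=\min\{1/2,\ 0.1\sqrt{(\log\lambda)/n}\}$. There is a class consisting of the constants and one ReLU network whose maximizer, with probability tending to one, has $\bar\theta\ge r$ for every $z$.*

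*Proof.* Take a grid $T\subset[r,2r]$ with spacing $\Delta=\lambda^{-1/3}$. For large $n$ we have $r\ge n^{-1/2}\ge\lambda^{-1/4}$, so we can take $|T|\ge\lambda^{1/12}$. Let $g(y,z)=\phi(y-z)$, where $\phi:\mathbb R\to[r,2r]$ is continuous, piecewise linear, and equal to $t$ within distance $\Delta/4$ of each $t\in T$.

With probability tending to one, $|\bar y|\le r$ and $\max_i|y_i|\le n$. Under the density $\prod_ik_i(z_i,t)/q(t)$, each $y_i-t-z_i$ is normal with absolute mean and standard deviation at most $\lambda^{-1/2}$. Since $\Delta\sqrt\lambda\ge n^{1/3}$, the cube $\{\max_i|y_i-t-z_i|\le\Delta/4\}$ has probability at least $1/2$ for large $n$. These cubes are disjoint, and $g$ agrees with the constant $t$ on the cube of $t$. Also $q(t)\ge e^{-n(t-\bar y)^2/2}\sup q$. Hence
$$L(g)\ge\tfrac12\sum_{t\in T}q(t)\ge\tfrac12\lambda^{1/12}e^{-9nr^2/2}\sup q\ge\tfrac12\lambda^{1/12-0.045}\sup q>\sup q .$$
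So $g$ is the maximizer. $\square$

In particular, $\log\lambda=o(n)$ is necessary for a consistency theorem in (N) that covers all architectures.

### 4.3 The alternative energy

LKS also consider the energy $\sum_id_i(z_i,\hat\theta_i)+\eta V$, which they call EFI-a. Theorem 3.1 does not extend to it.

**Proposition 4.3.** *In the model of Section 4.2, fix $\eta>0$ and $t\in(0,1)$ with $t^2<\log(1+1/\eta)$, and let $\lambda\to\infty$. Let the class consist of the constants and $g(y,z)=t+(y-t-z)/(1+\eta)$. For the EFI-a maximizer, $\bar\theta\to t\ne\theta^*$ in probability.*

*Proof.* Put $e_i=y_i-t-z_i$. The energy of $g$ is
$$\frac{\eta^2\|e\|^2+\eta\sum_i(e_i-\bar e)^2}{(1+\eta)^2}\le\frac{\eta}{1+\eta}\|e\|^2 .$$
Its marginal likelihood is thus at least $q_{\lambda'}(t)$, where $\lambda'=\lambda\eta/(1+\eta)$ and
$$q_\lambda(t)=(1+2\lambda)^{-n/2}\exp\Big\{-\sum_i(y_i-t)^2/(2+1/\lambda)\Big\}.$$
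In probability, $n^{-1}\log\{q_{\lambda'}(t)/\sup q_\lambda\}\to\{\log(1+1/\eta)-t^2\}/2>0$. Hence $g$ is selected with probability tending to one. Under its imputation law, $\bar e$ has density proportional to
$$\exp\{-n(\bar y-t-\bar e)^2/2-\lambda n\eta^2\bar e^2/(1+\eta)^2\}.$$
Therefore $\bar e\to0$ and $\bar\theta=t+\bar e/(1+\eta)\to t$. $\square$

The classes in Propositions 4.2 and 4.3 need not satisfy the network assumptions of LKS. They show what is required once such assumptions are removed.

## 5 Discussion

The accuracy of EFI does not depend on controlling the size of the network. It follows from the form of the energy and from a comparison with constant networks. Calibration requires more: the class must be rich enough to approximate the inverse, and the penalty must be weak enough to let the network use that capacity.

Three limits should be noted. First, we study the estimator defined by the marginal likelihood, and we do not prove that a stochastic gradient algorithm finds it. Second, the simulations of LKS collect samples while the weights are still being updated, so Theorem 3.3 does not describe those experiments. Third, the coverage results assume normal errors with known variance. Coverage for an unknown variance, for logistic regression, and at the critical order $\eta\asymp1/n$ remains open.

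## Appendix: Supplement

Section §1 proves Theorem 3.1 and Corollary 3.1. Section §2 proves Theorem 3.2 and Proposition 4.1, and §3 proves Theorem 3.3.

### §1 Proof of Theorem 3.1 and Corollary 3.1

We use three standard facts; see Boucheron, Lugosi and Massart (2013) and Laurent and Massart (2000).

- *Sudakov–Fernique.* If the increments of one centered Gaussian process have no larger variances than those of another, then its expected supremum is no larger.
- *Gaussian concentration.* An $l$-Lipschitz function $S$ of a standard normal vector satisfies $Ee^{\gamma(S-ES)}\le e^{\gamma^2l^2/2}$.
- *Chi-squared bounds.* For $s\le n$, $P(|\chi_n^2-n|>4\sqrt{ns})\le2e^{-s}$. For $0\le\gamma\le1/4$, $Ee^{\gamma|\chi_n^2-n|}\le2e^{2n\gamma^2}$.

**Lemma S1.** *Let $t\in T\subset\mathbb R^p$, and let $\varphi:T\to\mathbb R^n$ be $\Lambda$-Lipschitz with $\varphi(t)=0$. Let $\xi$ be standard normal, or have independent centered Bernoulli coordinates. Put $S_r=\sup\{\langle\xi,\varphi(\theta)\rangle:\theta\in T,\ \|\theta-t\|\le r\}$.*

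*(i) For $\gamma\ge0$, $Ee^{\gamma S_r}\le\exp(2\gamma\Lambda r\sqrt p+\gamma^2\Lambda^2r^2)$.*

*(ii) For $b,s>0$, with probability at least $1-e^{-s}$,*
$$\sup_{\theta\in T}\{\langle\xi,\varphi(\theta)\rangle-b\|\theta-t\|^2\}\le64\Lambda^2(p+s)/b .$$

*Proof.* For normal $\xi$, compare with the process $\Lambda\langle\xi',\theta-t\rangle$, where $\xi'\sim N(0,I_p)$. This gives $ES_r\le\Lambda r\sqrt p$. Also $S_r$ is $\Lambda r$-Lipschitz in $\xi$. Thus $Ee^{\gamma S_r}\le\exp(\gamma\Lambda r\sqrt p+\gamma^2\Lambda^2r^2/2)$. For Bernoulli $\xi$, symmetrization and Jensen's inequality bound the mean of any convex function of $\xi$ by its mean at $\sqrt{\pi/2}$ times a standard normal vector. This proves (i).

By Chernoff's bound, $P\{S_r>2\Lambda r(\sqrt p+\sqrt s)\}\le e^{-s}$. Apply this at radius $r_j=2^j\cdot16\Lambda\sqrt{p+s}/b$ and level $s+j+1$, for each $j\ge0$. With probability at least $1-e^{-s}$, we get $S_{r_j}\le br_j^2/4$ for all $j$. The expression in (ii) is then nonpositive when $\|\theta-t\|>r_0$, and it is at most $br_0^2/4$ otherwise. $\square$

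Put $\delta=\sqrt{p/(n\lambda)}$. Let $\nu=\lambda$ in (N) and $\nu=1$ in (L). In (N), Lemmas S2 and S3 are stated on the event $\|z^*\|^2\le5n$.

**Lemma S2.** *Suppose that Assumption 1 holds and $p\le cn$. There are probability densities $\psi_{i,t}$ and real numbers $\tau_i(t)$, for $t\in\Theta$, with the following properties. Write $\psi_t=\bigotimes_i\psi_{i,t}$.*

*(P1) $\|\tau(t)-\tau(t')\|\le C\sqrt{n\nu}\,\|t-t'\|$.*

*(P2) If $|\tau_i(t)-\tau_i(t')|\le1$, then $\int\min(\psi_{i,t},\psi_{i,t'})\ge c$.*

*(P3) For each $i$ and each unit interval, the densities $\psi_{i,t}$ with $\tau_i(t)$ in that interval are dominated by one function of integral at most $C$.*

*(P4) For each $t$, there is a function $M_t$ with $\int M_t^2\psi_t\le e^{C\Gamma}$ such that*
$$q(\theta)^{-1}\prod_ik_i(z_i,\theta)\le M_t(z)\psi_t(z)\quad\text{whenever }\theta\in\Theta,\ \|\theta-t\|\le\delta .$$

*Proof. Normal regression.* Put $v(\theta)=\sigma(\theta)^2+1/(2\lambda)$. Completing the square gives
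$$q(\theta)=(2\lambda v)^{-n/2}\exp\{-\|y-f(\theta)\|^2/(2v)\}. \tag{S1}$$
The normalized kernel $k_i(\cdot,\theta)$ is the density $\psi_{i,\theta}$ of $N(m_i(\theta),\varsigma(\theta)^2)$, where
$$m=\sigma(y-f)/v,\qquad\varsigma^2=1/(2\lambda v).$$
Since $\|y-f(\theta)\|\le C\sqrt n$ on $\Theta$, the map $m$ is $C\sqrt n$-Lipschitz and has norm at most $C\sqrt n$. Also $\varsigma\asymp\lambda^{-1/2}$. Taking $\tau=\sqrt\lambda\,m$ gives (P1)–(P3).

For (P4), write $z=m(t)+\varsigma(t)\xi$ and $\beta=\varsigma(t)/\varsigma(\theta)$. Using $\log\beta\le(\beta^2-1)/2$ and dropping a negative square, we obtain
$$\log\frac{\psi_\theta(z)}{\psi_t(z)}\le\frac{1-\beta^2}{2}(\|\xi\|^2-n)+\langle\xi,\varphi(\theta)\rangle,\qquad\varphi(\theta)=\frac{\varsigma(t)\{m(\theta)-m(t)\}}{\varsigma(\theta)^2}.$$
The map $\varphi$ is $C\sqrt{n\lambda}$-Lipschitz, and $|1-\beta^2|\le C\delta$ when $\|\theta-t\|\le\delta$. Take $M_t=\exp(C\delta|\|\xi\|^2-n|+S_\delta)$. Since $\delta$ is small and $n\lambda\delta^2=p$, Cauchy–Schwarz, the chi-squared bound and Lemma S1(i) give $\int M_t^2\psi_t\le e^{Cp}$.

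*Logistic regression.* By symmetry of $\pi_0$, we may replace $z_i$ by $(2y_i-1)z_i$. The kernel becomes $k(z,m_i(\theta))$, where
$$k(z,m)=\pi_0(z)e^{-\lambda(z-m)_+},\qquad m_i=(2y_i-1)f_i .$$
It is increasing in $m$. Let $F_0$ be the logistic distribution function, and let $\mathcal E$ be a standard exponential variable. Then $\tilde q(m):=\int k(z,m)\,dz=EF_0(m+\mathcal E/\lambda)$. Since $F_0(m+u)\le e^uF_0(m)$ for $u\ge0$,
$$F_0(m)\le\tilde q(m)\le e^{2/\lambda}F_0(m),\qquad\tilde q(m+u)\le e^u\tilde q(m). \tag{S2}$$
Set $\tau_i(t)=m_i(t)+\kappa\delta$ and $\psi_{i,t}=k(\cdot,\tau_i(t))/\tilde q(\tau_i(t))$. Property (P1) is immediate. By monotonicity and (S2), the overlap in (P2) is at least $e^{-|\tau_i(t)-\tau_i(t')|}$. For the interval $[m,m+1]$, the function $k(\cdot,m+1)/\tilde q(m)$ proves (P3). Finally, $\|\theta-t\|\le\delta$ implies $0\le\tau_i(t)-m_i(\theta)\le2\kappa\delta$. So (P4) holds with $M_t=e^{2n\kappa\delta}\le e^{p+n\kappa^2/\lambda}$. $\square$

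For a network $g$ and a measurable set $B\subset\Theta$, define
$$J(B,\eta)=\int1\{\bar\theta\in B\}\,q(\bar\theta)^{-1}\prod_ik_i(z_i,\bar\theta)\,e^{-\lambda\eta V}\,dz .$$
Put $\eta_1=\min(\eta_0/2,1)$, $h=(2\lambda\eta_1)^{-1/2}$, and
$$\mu_i(t)=\int\psi_{i,t}(z)e^{-\|g_i(z)-t\|^2/h^2}dz,\qquad\bar\mu(t)=\frac1n\sum_i\mu_i(t)\le1 .$$

**Lemma S3.** *Under the conditions of Lemma S2, suppose that $B$ lies within distance $r$ of $\theta^*$. Then, for every network,*
$$J(B,0)\le e^{C\Gamma}(1+2r/\delta)^p,\qquad J(B,\eta_1)\le e^{C\Gamma}(1+r\sqrt\nu)\sup_{t\in B}\bar\mu(t)^{n/4}.$$

*Proof.* Let $T$ be a maximal $\delta$-separated subset of $B$. Every point of $B$ is within $\delta$ of $T$, and $|T|\le(1+2r/\delta)^p$. The first bound follows from (P4).

*Step 1: reduction to a sum.* If $\|\bar\theta-t\|\le\delta$, then
$$V=\sum_i\|g_i(z_i)-t\|^2-n\|\bar\theta-t\|^2\ge\sum_i\|g_i(z_i)-t\|^2-p/\lambda .$$
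By (P4), Cauchy–Schwarz and the arithmetic–geometric mean inequality,
$$J(B,\eta_1)\le e^{C\Gamma}\sum_{t\in T}\prod_i\mu_i(t)^{1/2}\le e^{C\Gamma}\sum_{t\in T}\bar\mu(t)^{n/2}.$$
Put $D=1+r\sqrt\nu$. It suffices to prove that $\sum_{t\in T}\bar\mu(t)^{n/4}\le De^{Cp}$. We do so by counting the level sets
$$T_\ell=\{t\in T:\bar\mu(t)\ge e^{-\ell}\},\qquad\ell\ge0 .$$

*Step 2: a level set has few distant points.* Put $\beta=e^{-\ell}$ and $\varrho=h\sqrt{\log(3/\beta)}$. Let $E_{i,t}=\{z:\|g_i(z)-t\|\le\varrho\}$. Then $\mu_i(t)\le\psi_{i,t}(E_{i,t})+\beta/3$. By (P1) and Markov's inequality, at most a fraction $\beta/3$ of the indices have $|\tau_i(t)-\tau_i(\theta^*)|>CD/\beta$. Hence every $t\in T_\ell$ satisfies
$$\frac1n\sum_i1\{|\tau_i(t)-\tau_i(\theta^*)|\le CD/\beta\}\,\psi_{i,t}(E_{i,t})\ge\frac\beta3 .$$
Sum this over a maximal subset of $T_\ell$ whose pairwise distances exceed $2\varrho$. For each $i$, the sets $E_{i,t}$ are then disjoint. By (P3), the sum of the left sides is at most $CD/\beta$. The subset therefore has at most $CDe^{2\ell}$ points, and $T_\ell$ is covered by that many balls of radius $2h\sqrt{\ell+2}$.

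*Step 3: nearby points of a level set are very close.* Choose a constant $c_1\le1$ so small that, by (P1), $\|t-t'\|\le c_1h$ implies $\|\tau(t)-\tau(t')\|^2\le n/2$. Split each ball from Step 2 into at most $(C\sqrt{\ell+2})^p\le e^{Cp+p\ell}$ pieces of diameter at most $c_1h$.

Let $t,t'\in T_\ell$ lie in one piece. Then (P2) applies to at least half of the indices. For every $z$, the point $g_i(z)$ is at distance at least $\|t-t'\|/2$ from $t$ or from $t'$. So, for these indices,
$$2-\mu_i(t)-\mu_i(t')\ge c\big(1-e^{-\|t-t'\|^2/(4h^2)}\big)\ge c\|t-t'\|^2/h^2 .$$
Averaging over $i$ and using $1-\bar\mu\le\ell$ on $T_\ell$ gives $\|t-t'\|\le Ch\sqrt\ell$. Since $h/\delta\asymp\sqrt{n/p}$, the number of points of $T_\ell$ in one piece is at most
$$(1+C\sqrt{\ell n/p})^p\le e^{C\sqrt{\ell np}}\le e^{Cp+n\ell/16}.$$

*Step 4: summation.* For $p\le n/48$, Steps 2 and 3 give $|T_\ell|\le De^{Cp+n\ell/8}$. Consequently,
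$$\sum_{t\in T}\bar\mu(t)^{n/4}=\int_0^\infty\frac n4e^{-n\ell/4}|T_\ell|\,d\ell\le2De^{Cp}.\qquad\square$$

**Lemma S4.** *Suppose that Assumption 1 holds, $0<\epsilon\le1$ and $1\le s\le n$. With probability at least $1-3e^{-s}$, we have $\|z^*\|^2\le5n$ in (N) and, in both models, for all $\theta\in\Theta$,*
$$\log\frac{q(\theta)}{q(\theta^*)}\le-c\,\mathcal K(\theta)+\epsilon n\|\theta-\theta^*\|^2+C\{\Gamma+(p+s)/\epsilon\}.$$

*Proof.* Put $\Delta=f(\theta)-f(\theta^*)$. In (L), by (S2), the left side is at most
$$2n/\lambda-\mathcal K(\theta)+\langle y-Ey,\Delta\rangle .$$
Apply Lemma S1(ii) with $b=\epsilon n$.

In (N), let $\sigma_*$ and $v_*$ denote the values at $\theta^*$. By (S1), the left side equals
$$-\frac n2\Big(\log\frac v{v_*}+\frac{v_*}v-1\Big)-\frac{\|\Delta\|^2}{2v}+\frac{nv_*-\sigma_*^2\|z^*\|^2}{2}\Big(\frac1v-\frac1{v_*}\Big)+\frac{\sigma_*\langle z^*,\Delta\rangle}{v}.$$
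The first two terms sum to at most $-c\{n(\sigma-\sigma_*)^2+\|\Delta\|^2\}$. The expression in braces is at least $c\,\mathcal K(\theta)$.

The third term vanishes if $\sigma$ is constant. Otherwise, on the event $|\|z^*\|^2-n|\le4\sqrt{ns}$, it is at most $C(\sqrt{ns}+n/\lambda)|\sigma-\sigma_*|$. This is absorbed by half of the negative terms, at a cost of $C(s+n/\lambda^2)$.

For the last term, apply Lemma S1(ii) to the $C\sqrt n$-Lipschitz map $\sigma_*\Delta/v$, with $b=\epsilon n$. $\square$

**Proof of Theorem 3.1.** Under Assumption 2, choose a small constant $\epsilon$ in Lemma S4. On the event of that lemma,
$$q(\theta)\le q(\theta^*)\exp\{-2cn\|\theta-\theta^*\|^2+C(\Gamma+s)\}\quad\text{for all }\theta\in\Theta. \tag{S3}$$
Let $B_j=\{\theta\in\Theta:j\le\sqrt n\|\theta-\theta^*\|<j+1\}$. Since $L(g)\ge e^{-A(g)}q(\theta^*)$, the expectation in (2) is at most
$$e^{A(g)+C(\Gamma+s)}\sum_{j\ge0}e^{-cj^2}J(B_j,\eta/2).$$
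The function $J$ decreases in its second argument.

For (a), Lemma S3 gives $J(B_j,\eta/2)\le e^{C\Gamma}(j+1)(1+\sqrt{\nu/n})\le e^{C\Gamma}(j+1)$. The series is therefore at most $e^{C\Gamma}$.

For (b), Lemma S3 gives $J(B_j,0)\le e^{C\Gamma}\lambda^{p/2}e^{2(j+1)\sqrt p}$. The series is at most $e^{C\Gamma}\lambda^{p/2}$.

For (c), take $\epsilon=\sqrt{(p+s)/(2n)}$ in Lemma S4 and use $\|\theta-\theta^*\|\le2K$. The expectation is at most
$$\exp\big[A(g)+C\{\Gamma+\sqrt{n(p+s)}\}\big]\,J(\Theta,\eta_1).$$
By Lemma S3, $\log J(\Theta,\eta_1)\le C\Gamma+\log n\le C\Gamma+\sqrt n$. $\square$

**Proof of Corollary 3.1.** Part (i) follows from (2), Markov's inequality and the identity $\sum_i\|\hat\theta_i-\theta^*\|^2=n\|\bar\theta-\theta^*\|^2+V$.

For (ii), fix $s$ and work on the event of (S3). Put $\Gamma'=\Gamma+A(\hat g)+s$. Let $B$ be the set of points of $\Theta$ within distance $C\sqrt{\Gamma'/n}$ of $\theta^*$. By (2), $Q_{\hat g}(\bar\theta\in B)\ge1/2$. Then (S3) and Lemma S3 give
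$$\tfrac12e^{-A(\hat g)}\le\frac{\sup_Bq}{q(\theta^*)}\,J(B,\eta_1)\le e^{C\Gamma'}\sup_B\bar\mu^{n/4}.$$
So some $t\in B$, chosen as a function of $y$, has $\bar\mu(t)\ge e^{-C\Gamma'/n}$. As $s$ can be arbitrarily large, we obtain $t$ with $\|t-\theta^*\|=O_P(r_n)$ and $\bar\mu(t)\to1$ in probability. A draw $\zeta\sim\psi_{I,t}$ then satisfies $\|\hat g_I(\zeta)-t\|\le h\le C\lambda^{-1/2}$ with probability tending to one.

In (L), use the sign convention of Lemma S2. Given $y$, the error $z_i^*$ has density $\pi_0(z)1\{z\le m_i(\theta^*)\}/F_0(m_i(\theta^*))$. By (S2), its total variation distance from $\psi_{i,t}$ is at most $2/\lambda+\kappa\delta+|f_i(t)-f_i(\theta^*)|$. The average of this bound over $i$ is $o_P(1)$. We may therefore replace $\zeta$ by $z_I^*$. Since $\lambda^{-1/2}\le r_n$, the claim follows.

In (N), we have $m(\theta^*)=z^*\{1+O(1/\lambda)\}$ and $\|m(t)-m(\theta^*)\|=O_P(\sqrt n\,r_n)$. Hence $|\zeta-z_I^*|=O_P(r_n+\lambda^{-1/2})$, and the Lipschitz condition completes the proof. $\square$

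### §2 Proof of Theorem 3.2 and Proposition 4.1

Put $u=y-f(\theta^*)-z=z^*-z$ and $u_\perp=(I-H)u$. Define
$$Q_0(dz)=L_0^{-1}e^{-\lambda\|u_\perp\|^2}\pi_0^{\otimes n}(z)\,dz,$$
where $L_0$ is the normalizing constant. Since $\|u_\perp\|\le\|u\|$, we have $L_0\ge q(\theta^*)$. Write $E_0$ for expectation under $Q_0$ given the data.

Under $Q_0$, the vectors $Hz\sim N(0,H)$ and
$$u_\perp\sim N\Big(\frac{(I-H)z^*}{1+2\lambda},\ \frac{I-H}{1+2\lambda}\Big)$$
are independent. In particular, $G$ has exactly the normal law in Theorem 3.2(b).

Let $P_0$ be the joint law of the data and $z\sim Q_0$. Under $P_0$, the vectors $Hu\sim N(0,2H)$ and $u_\perp\sim N(0,\omega^2(I-H))$ are independent, with $\omega^2=(2+2\lambda)/(1+2\lambda)^2\le1/\lambda$. By Assumptions 1–2, the singular values of $F$ lie in $[\sqrt{2n}/K,K\sqrt n]$.

**Proof of Theorem 3.2.** Put $\rho(\theta)=f(\theta)-f(\theta^*)-F(\theta-\theta^*)$. In the linear case, $\rho=0$, and we take $T=\Theta$.

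In the other case, choose $R$ with $R^2/(p\log\lambda)\to\infty$ and $\lambda R^4/n\to0$. Let $T$ be the closed ball of radius $R/\sqrt n$ about $\theta^*$. For large $n$, Assumption 3 shows that $\rho$ is $KR$-Lipschitz on $T$ and that $\lambda\sup_T\|\rho\|^2\le K^2\lambda R^4/n\to0$.

In both cases, $P_0(G\in T)\to1$, and
$$\|y-f(\theta)-z\|^2-\|u_\perp\|^2=\|F(G-\theta)-\rho(\theta)\|^2-2\langle u_\perp,\rho(\theta)\rangle . \tag{S4}$$

*Step 1: an upper bound for all networks.* In the linear case, put $\Xi=0$. Otherwise, let $\tilde G$ be the projection of $G$ onto $T$, and put
$$\Xi=\lambda\sup_T\|\rho\|^2+2\lambda|\langle u_\perp,\rho(\tilde G)\rangle|+\sup_{\theta\in T}\Big\{2\lambda\langle u_\perp,\rho(\theta)-\rho(\tilde G)\rangle-\frac{\lambda n}{2K^2}\|\theta-\tilde G\|^2\Big\}.$$
Then $\Xi\ge0$. We combine (S4) with the inequalities $\|a-b\|^2\ge\|a\|^2/2-\|b\|^2$ and $\|\theta-\tilde G\|\le\|\theta-G\|$ for $\theta\in T$. For every network, this gives
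$$W_g:=1\{\bar\theta\in T\}\,e^{-\lambda(U_g-\|u_\perp\|^2)}\le\exp\{\Xi-\lambda\|F(\bar\theta-G)\|^2/4\}. \tag{S5}$$

Condition on $Hu$ under $P_0$; this fixes $\tilde G$. The first term of $\Xi$ tends to zero. The second is the absolute value of a centered normal variable with variance at most $4\lambda\sup_T\|\rho\|^2\to0$. For the third, apply Lemma S1(ii) with $\Lambda=2\sqrt\lambda KR$. It exceeds $CR^2(p+s)/n$ with probability at most $e^{-s}$, and $pR^2/n\to0$. By Cauchy–Schwarz, $E_{P_0}e^\Xi\to1$. Since $e^\Xi\ge1$, it follows that $E_0e^\Xi\to1$ in probability.

*Step 2: one network attains the bound.* Let $F^+_i$ be the $i$th column of $F^+$, and consider the affine network
$$g_i^\circ(z_i)=\theta^*+nF_i^+u_i .$$
Its average is $G$. Under $P_0$,
$$\lambda\eta\,EV\le\lambda\eta n^2\sum_i\|F_i^+\|^2Eu_i^2\le C\eta np\,(1+\lambda\max_iH_{ii})\to0 .$$
At $\theta=G\in T$, the right side of (S4) is $\|\rho(G)\|^2-2\langle u_\perp,\rho(G)\rangle$. After multiplication by $\lambda$, it tends to zero in $P_0$-probability, as in Step 1. Therefore
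$$L(g^\circ)/L_0=E_0e^{-\lambda(U_{g^\circ}-\|u_\perp\|^2)}\ge1-o_P(1).$$

*Step 3: localization.* By (3), $L(\hat g)/L_0\ge1-o_P(1)$, and hence $A(\hat g)=o_P(1)$. In the nonlinear case, $\Gamma\le Cp\log\lambda$, so Theorem 3.1(b) gives $Q_{\hat g}(\bar\theta\in T)\to1$ in probability. In the linear case, this probability equals one. Thus
$$E_0W_{\hat g}=Q_{\hat g}(\bar\theta\in T)\,L(\hat g)/L_0\ge1-o_P(1).$$

*Step 4: conclusion.* Steps 1 and 3 give $E_0(e^\Xi-W_{\hat g})=o_P(1)$, with a nonnegative integrand. Hence $E_0|W_{\hat g}-1|=o_P(1)$. After normalization, $W_{\hat g}$ is the $Q_0$-density of $Q_{\hat g}$ conditioned on $\bar\theta\in T$. Therefore $\|Q_{\hat g}-Q_0\|_{TV}=o_P(1)$, which proves (b).

By (S5),
$$1-e^{-\lambda\|F(\bar\theta-G)\|^2/4}\le e^\Xi-W_{\hat g}.$$
So $\lambda\|F(\bar\theta-G)\|^2\to0$ in probability under $Q_0$, and hence under $Q_{\hat g}$. This proves (a).

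For (c), put $s_a^2=a^T(F^TF)^{-1}a$. Then $|a^T(\bar\theta-G)|\le s_a\|F(\bar\theta-G)\|$. By (a) and (b), the endpoints of the interval are
$$a^T\theta^*+a^TF^+z^*\pm s_a\{\Phi^{-1}(1-\alpha/2)+o_P(1)\}.$$
The claim follows because $a^TF^+z^*/s_a$ is standard normal. $\square$

**Proof of Proposition 4.1.** Here $F=X$, and $G\sim N(0,2I/n)$ under $P_0$. For every network and every $z$ with $\bar\theta\in\Theta$,
$$U_g-\|u_\perp\|^2=n\|b(\bar\theta)-G\|^2+\eta V .$$
Hence, with $T=\Theta$, we have $W_g\le\exp\{-\lambda n\|b(\bar\theta)-G\|^2\}$.

Add $2(p-1)/n$ to the first coordinate of every $g_i^\circ$. This leaves $V$ unchanged, and the new average lies in $\Theta$ with $P_0$-probability tending to one. For this affine network, under $P_0$,
$$n\|b(\bar\theta)-G\|^2=n\{\|G_{-1}\|^2-2(p-1)/n\}^2=O_P(p/n)=o_P(1).$$
By (3), $E_0W_{\hat g}\ge1-o_P(1)$. Step 4, with $\Xi=0$, gives $\|Q_{\hat g}-Q_0\|_{TV}=o_P(1)$ and $\|b(\bar\theta)-G\|=o_P(n^{-1/2})$.

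Since $\bar\theta_1=b_1(\bar\theta)+\|b_{-1}(\bar\theta)\|^2$ and $\|G\|=o_P(1)$, we obtain
$$\sqrt n\,\bar\theta_1=\sqrt n\,G_1+2(p-1)/\sqrt n+o_P(1).$$
Under $Q_0$, $\sqrt nG_1\sim N(\xi_1,1)$, where $\xi_1=(X^Tz^*)_1/\sqrt n$ is standard normal. The rescaled interval thus has endpoints $\xi_1+2(p-1)/\sqrt n\pm\Phi^{-1}(1-\alpha/2)+o_P(1)$. This gives the stated coverage. $\square$

### §3 Proof of Theorem 3.3

We use the symmetrization argument for self-normalized sums of Efron (1969). Let $D_1,\dots,D_n$ be independent symmetric random vectors. Then, for $x>0$,
$$P\Big(\big\|\sum_iD_i\big\|^2>x\sum_i\|D_i\|^2\Big)\le\sqrt2\,e^{-x/4}. \tag{S6}$$
To see this, insert independent random signs $\varepsilon_i$, condition on the $D_i$, and normalize so that $\sum_i\|D_i\|^2=1$. For a standard normal vector $\xi$,
$$E_\varepsilon e^{\|\sum_i\varepsilon_iD_i\|^2/4}=E_\xi E_\varepsilon e^{\sum_i\varepsilon_i\langle\xi,D_i\rangle/\sqrt2}\le E_\xi e^{\sum_i\langle\xi,D_i\rangle^2/4}\le\sqrt2 .$$
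The last inequality holds because $\sum_iD_iD_i^T$ has trace one. Markov's inequality gives (S6).

*Step 1: comparison with a product measure.* In either case of the theorem, Theorem 3.1 gives $n\|\bar\theta-\theta^*\|^2+\lambda\eta V=O_P(1)$. Fix a large constant $M\ge p$, and let $E_M$ be the set of $z$ on which this sum is at most $M$.

Let $\Psi$ be the product measure with density $\prod_ik_i(z_i,\theta^*)/q(\theta^*)$. Put $u=z^*-z$ and
$$S=\sup\{2\lambda\langle u,f(\theta)-f(\theta^*)\rangle:\theta\in\Theta,\ n\|\theta-\theta^*\|^2\le M\}.$$
On $E_M$, we have $dQ_{\hat g}/d\Psi\le e^{A(\hat g)+S}$. Under the joint law of the data and $z\sim\Psi$, the vector $u$ is $N(0,\omega^2I)$ with $\omega^2\le1/\lambda$. By Lemma S1(i) and Markov's inequality, $E_\Psi e^{2S}\le e^{C\lambda M}$ with probability at least $1-e^{-M}$.

Suppose that this bound holds and that $A(\hat g)\le M$. By Cauchy–Schwarz, every event $\mathcal B$ concerning two draws satisfies
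$$Q_{\hat g}^{\otimes2}\{\mathcal B\cap(E_M\times E_M)\}\le e^{C_1\lambda M}\,\Psi^{\otimes2}(\mathcal B)^{1/2}, \tag{S7}$$
where $C_1$ does not depend on $M$.

*Step 2: two draws are close.* Put $D_i=\hat g_i(z_i)-\hat g_i(z_i')$. Given the data, these vectors are independent and symmetric under $\Psi^{\otimes2}$. Let $\mathcal B$ be the event in (S6), with $x=8(C_1+1)\lambda M$. The right side of (S7) is then at most $2e^{-M}$.

On $E_M\times E_M$, we have $\sum_i\|D_i\|^2\le4M/(\lambda\eta)+n\|\bar\theta-\bar\theta'\|^2$. Outside $\mathcal B$, this gives
$$n^2\|\bar\theta-\bar\theta'\|^2\le x\{4M/(\lambda\eta)+n\|\bar\theta-\bar\theta'\|^2\}.$$
Since $\lambda=o(n)$, eventually $x\le n/2$, and so $\|\bar\theta-\bar\theta'\|^2\le CM^2/(n^2\eta)$. Letting $M$ grow shows that $\|\bar\theta-\bar\theta'\|=O_P(n^{-1}\eta^{-1/2})$.

With conditional probability at least $\alpha^2/4$, one draw of $a^T\bar\theta$ is at or below the lower endpoint of $\mathcal I$ and the other is at or above the upper endpoint. The length of $\mathcal I$ therefore has the same order.

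*Step 3: coverage.* If $n\eta\to\infty$, the length is $o_P(n^{-1/2})$. Fix an integer $N$, and put $\theta_j=\theta^*+ja/(N\sqrt n)$ for $j=1,\dots,N$. With $P_{\theta^*}$-probability tending to one, $\mathcal I$ contains at most one of the values $a^T\theta_j$. For large $n$, some $j$ thus has $P_{\theta^*}(a^T\theta_j\in\mathcal I)\le2/N$.

The likelihood ratio $dP_{\theta_j}/dP_{\theta^*}$ has second moment $\exp\|f(\theta_j)-f(\theta^*)\|^2\le e^{K^2}$. By Cauchy–Schwarz,
$$P_{\theta_j}(a^T\theta_j\in\mathcal I)\le(2e^{K^2}/N)^{1/2}.$$
Since $N$ is arbitrary, the proof is complete. $\square$

## References

Borgert, J. E. and Hannig, J. (2024). A Bernstein–von Mises theorem for generalized fiducial distributions. arXiv:2401.17961.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Efron, B. (1969). Student's t-test under symmetry conditions. *J. Amer. Statist. Assoc.* 64, 1278–1302.

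Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.* 28, 500–531.

Hannig, J., Iyer, H., Lai, R. C. S. and Lee, T. C. M. (2016). Generalized fiducial inference: a review and new results. *J. Amer. Statist. Assoc.* 111, 1346–1361.

Katsevich, A. (2024). Improved dimension dependence in the Bernstein–von Mises theorem via a new Laplace approximation bound. Preprint.

Kim, S. and Liang, F. (2025). Extended fiducial inference for individual treatment effects via deep neural networks. arXiv:2505.01995.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28, 1302–1338.

Li, G. and Hannig, J. (2020). Deep fiducial inference. arXiv:2007.04285.

Liang, F., Kim, S. and Sun, Y. (2025). Extended fiducial inference: toward an automated process of statistical inference. *J. R. Stat. Soc. B* 87, 98–131. Numbering refers to arXiv:2407.21622.

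Mourtada, J. (2023). Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279.

Shih, F., Jiang, Z. and Liang, F. (2025). Uncertainty quantification for physics-informed neural networks with extended fiducial inference. *NeurIPS 2025*; arXiv:2505.19136.

Stein, C. (1959). An example of wide discrepancy between fiducial and confidence intervals. *Ann. Math. Statist.* 30, 877–880.
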